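\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,booktabs,tabularx,enumitem,xcolor,tcolorbox}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue!60!black]{hyperref}
\tcbuselibrary{breakable}
\tcbset{result/.style={breakable,arc=2pt,boxrule=0.6pt,left=4pt,right=4pt,fonttitle=\bfseries}}
\newcounter{theorem}\newcounter{lemma}\newcounter{proposition}
\newenvironment{theorem}[1]{\refstepcounter{theorem}\begin{tcolorbox}[result,colframe=red!45!black,colback=red!2,title={Theorem~\thetheorem: #1}]}{\end{tcolorbox}}
\newenvironment{lemma}[1]{\refstepcounter{lemma}\begin{tcolorbox}[result,colframe=blue!50!black,colback=blue!2,title={Lemma~\thelemma: #1}]}{\end{tcolorbox}}
\newenvironment{proposition}[1]{\refstepcounter{proposition}\begin{tcolorbox}[result,colframe=blue!50!black,colback=blue!2,title={Proposition~\theproposition: #1}]}{\end{tcolorbox}}
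\newenvironment{fullstatement}[1]{\begin{tcolorbox}[result,colframe=black!55,colback=black!2,title={#1, full statement}]}{\end{tcolorbox}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}\newcommand{\Z}{\mathcal Z}\newcommand{\Lev}{\mathcal H}
\newcommand{\Orth}{\mathrm O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\spn}{span}

\title{\bfseries Platonic Alignment by Gram--Schmidt:\\ A Short Proof Without Eigenvalue Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{tcolorbox}[colback=blue!6,boxrule=0pt,sharp corners]
A frozen encoder of one modality limits how well encoders of another modality can align with it. Balestriero and LeCun recently computed this ceiling, characterized the encoders that reach it, and showed that suitable positive views train such an encoder. Their proof passes through von Neumann's trace inequality, Weyl's monotonicity theorem, Ky Fan's maximum principle and a Sylvester equation. We give a proof that needs none of these. After one QR factorization, the $j$-th coordinate of any encoder is orthogonal to the $j-1$ most predictable directions of the frozen encoder, and Bessel's inequality bounds that coordinate on its own. Adding the bounds gives the ceiling, and adding their squares gives the best linear prediction. The equality case, ties included, is read off the same line. One textbook identity then handles the fitted rotation and the search over views. We recover the three theorems in full, and halve the bound on the failure probability of the search.
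\end{tcolorbox}

\section{Introduction}

Encoders trained on different modalities often learn similar representations \citep{huh2024}. For Joint-Embedding Predictive Architectures (JEPAs), this is provable when both modalities have good positive views \citep{prh}. \citet{source} remove that requirement on one side. They fix an arbitrary encoder, the \emph{anchor}, and prove a Platonic Representation Theorem in three parts. The anchor imposes a ceiling on alignment, reached exactly by the encoders that contain its most predictable directions. Some law of positive views trains such an encoder. Such laws can be recognized from pairs, and one linear map then predicts the anchor optimally.

The value of the ceiling is classical canonical correlation analysis \citep{hotelling,michaeli}. Most of the work lies in the word \emph{exactly}, because the widths of the two encoders are arbitrary and the correlations may tie or vanish. The proof in \citep{source} converts an encoder into a Gram matrix, compares eigenvalues, and then has to recover the span of the encoder from equalities between them. This raises a question: \emph{can one bound the encoder directly, so that the case of equality needs no argument of its own?}

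One can, by choosing the right basis. Let $h_1,h_2,\dots$ be the predictable directions of the anchor $g$, with correlations $\sigma_1\ge\sigma_2\ge\cdots$. Rotate the encoder $f$ so that $f_j$ is orthogonal to $h_1,\dots,h_{j-1}$. Then
\[
\|\E[f_j\,g]\|^2=\sum_{i\ge j}\sigma_i^2\ip{f_j}{h_i}^2\le\sigma_j^2,
\]
and equality makes $f_j$ itself a valid choice of $h_j$. Thus \textbf{the ceiling holds one coordinate at a time}. Choosing a vector orthogonal to the leading directions is the dimension count behind the min--max principle, and we borrow it in the form used for best-fit subspaces by \citet[Thm.~3.1]{bhk}. Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{One inequality for both optimality claims.} The line above settles the best alignment, the best linear prediction and all their optimizers, with no spectral gap (Lemma~\ref{lem:key}).
\item \textbf{A self-contained proof at full strength.} We derive Theorems 1--3 of \citep{source}, in the full form given in its appendix, and its proposition on closed vocabularies (Section~\ref{sec:theory}). Beyond the QR and singular value decompositions, we need only the inequalities of Bessel, Cauchy--Schwarz and Markov.
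\item \textbf{Two small gains.} The bound on the fitted rotation extends to encoders of unequal widths, and the constant in the search guarantee drops from $4$ to $2$ (Theorem~\ref{thm:search}).
\end{enumerate}

\section{One Triangular Basis Proves the Theorem}\label{sec:theory}

We start with the key lemma and the ceiling (Section~\ref{sec:ceiling}), continue with the views that reach it (Section~\ref{sec:views}), and end with the map and the search (Section~\ref{sec:search}). The model and the numbering of the theorems are those of \citep{source}. Appendix~\ref{app:proofs} holds the complete statements and all proofs.

\subsection{Each Coordinate Has Its Own Ceiling}\label{sec:ceiling}

\paragraph{Setting.} Let $(x_1,x_2)$ be a random pair. The anchor $g=g(x_2)\in\R^d$ and every \emph{encoder} $f=f(x_1)\in\R^k$ have mean zero and identity covariance. The coordinates of $f$ are thus orthonormal for $\ip{\psi}{\psi'}=\E[\psi\psi']$, and $\spn f$ denotes their span. For matrices, $\ip AB=\tr(A^\top B)$, and $\|A\|_*$ is the sum of the singular values. Put $\bar k=\min(k,d)$. The set $\Orth(k,d)$ of \emph{rotations} consists of the $k\times d$ matrices whose rows or columns are orthonormal, so a rotation $Q$ has operator norm $1$ and $\|Q\|_F^2=\bar k$. With $M_f=\E[fg^\top]$, the \emph{alignment} of $f$ is $\max_Q\E[f^\top Qg]=\max_Q\ip Q{M_f}$.

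Let $b=\E[g\mid x_1]$ and $C=\E[bb^\top]$. Write $\sigma_1^2\ge\dots\ge\sigma_s^2>0$ for the nonzero eigenvalues of $C$ (the $\Lambda_{ii}$ of \citep{source}), and $u_1,\dots,u_s$ for orthonormal eigenvectors. Set $\sigma_i=0$ for $i>s$. The functions $h_i=u_i^\top b/\sigma_i$, $i\le s$, are centered and orthonormal, and
\begin{equation}\label{eq:b}
b=\sum_{i\le s}\sigma_ih_iu_i .
\end{equation}
The \emph{ceiling} is $k\rho=\sigma_1+\dots+\sigma_r$, where $r=\min(k,s)$. An encoder is \emph{Platonic} if its span contains $h_{1:r}$ for some choice of the eigenvectors. To describe these choices, let $\Lev_j=\spn\{h_i:\sigma_i=\sigma_j\}$ for $j\le s$. The map $u\mapsto u^\top b/\sigma_j$ is an isometry from the $\sigma_j^2$-eigenspace of $C$ onto $\Lev_j$. Hence the possible $h_{1:r}$ are exactly the orthonormal families whose $j$-th member lies in $\Lev_j$.

\paragraph{World model.} Some clauses assume that $x_m=\gamma_m(z,\nu_m)$ with $\gamma_m$ injective. Here the state $z\sim p$ ranges over a finite set $\Z$, and $z$ and the nuisances $\nu_1\sim q_1$, $\nu_2\sim q_2$ are independent. For a function $F$ of either observation, put $a_F=\E[F\mid z]$ and $N(F)=\E\|F-a_F\|^2$. Given a symmetric law $\pi$ of two states with marginals $p$, its \emph{good views} in the first modality have the law $\pi(z,z')q_1(\nu)q_1(\nu')$. An \emph{imagination} samples such a law by drawing $z'$ from a kernel $\kappa(\cdot\mid z)$ and rendering it with a new nuisance. We write $\Phi_\pi$ for the top $d$ centered eigenfunctions of the Markov operator of $\pi$.

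\paragraph{Assumptions.} A \emph{view law} $W$ is a law of pairs $(x,x')$ in the first modality, with Markov operator $T_W\psi(x)=\E_W[\psi(x')\mid x]$. \textbf{(A1)} Wherever it is sampled, $x_1$ has the same law $P$, with finite support $\X_1$. \textbf{(A2)} $W$ is symmetric and has marginals $P$. \textbf{(A3)} The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $T_W$ on centered functions satisfy $\mu_k>\max(\mu_{k+1},0)$, where a missing $\mu_{k+1}$ is ignored. \textbf{(A4)} The JEPA $f_W$ trained on $W$ is an orthonormal basis of the corresponding top-$k$ eigenspace. \textbf{(A5)} Whitening holds in population, and the encoders do not depend on the $n$ i.i.d.\ pairs used for estimation. We call $W$ Platonic when $f_W$ is.

\begin{lemma}{Two Norms, One Equality Case}\label{lem:key}
Every encoder satisfies $\|M_f\|_*\le\sum_{j\le r}\sigma_j$ and $\|M_f\|_F^2\le\sum_{j\le r}\sigma_j^2$. Each bound is attained exactly by the Platonic encoders. (Proof in Appendix~\ref{prf:key}.)
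\end{lemma}

Both bounds are classical \citep{fan}. In the triangular basis of the introduction, they become sums of $r$ separate inequalities, one per row of $M_f$. A sum is tight only if every row is, and the tight rows exhibit $h_{1:r}$ inside $\spn f$. Since the alignment equals $\|M_f\|_*$ \citep{schonemann}, the first bound is the ceiling.

\begin{theorem}{The Ceiling and the Encoders That Reach It}\label{thm:ceiling}
Assume (A5). (i) The alignment of an encoder is at most $k\rho$, and equals $k\rho$ exactly when the encoder is Platonic.\par
(ii) In the world model, $\E\|f-Qg\|^2=N(f)+N(Qg)+\E\|a_f-Qa_g\|^2$. (Proof in Appendix~\ref{prf:ceiling}.)
\end{theorem}

\subsection{A Platonic Basis Can Be Written Into a View Law}\label{sec:views}

If $k>s$, complete $h$ to an encoder $(h,e)$; otherwise $e$ is empty. Following \citep{source}, choose $\lambda,\lambda'>0$ with $\lambda\max\|h_{1:r}\|^2+\lambda'\max\|e\|^2\le1$, and set
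\begin{equation}\label{eq:views}
W_g(x,x')=P(x)P(x')\big(1+\omega(x,x')\big),\qquad
\omega(x,x')=\lambda\,h_{1:r}(x)^\top h_{1:r}(x')+\lambda'e(x)^\top e(x').
\end{equation}

\begin{theorem}{Views That Reach the Ceiling}\label{thm:views}
Assume (A1)--(A5) and $|\X_1|>k$. (i) $W_g$ is a Platonic view law.\par
(ii) If $\sigma_k>\sigma_{k+1}$, the Platonic JEPA is unique up to rotation.\par
(iii) In the world model, $W_g$ can be made an imagination when $|\Z|>k$. If the anchor was trained on good views of $\pi$, then good views of $\pi$ are Platonic. (Proof in Appendix~\ref{prf:views}.)
\end{theorem}

Formula \eqref{eq:views} is an expansion of a bivariate law in the sense of \citet{lancaster}, so it displays its own eigenfunctions. This step was already short in \citep{source}, and we keep its argument. The only change is that we prove the one fact about good views that it imports from \citep{prh}.

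\subsection{How the Map and the Search Follow}\label{sec:search}

The \emph{reward} of $W$ is $R(W)=\|M_{f_W}\|_*$. Let $\hat M_f$ be the average of $fg^\top$ over the $n$ pairs, and $\hat R_n(W)=\|\hat M_{f_W}\|_*$. By independence,
\begin{equation}\label{eq:var}
\E\|\hat M_f-M_f\|_F^2=V_f/n,\qquad V_f=\E\big[\|f\|^2\|g\|^2\big]-\|M_f\|_F^2 .
\end{equation}
We abbreviate $V_{f_W}$ to $V_W$.

\begin{theorem}{The Reward, the Map and Their Estimates}\label{thm:search}
Assume (A1)--(A5). (i) $R(W)\le k\rho$, with equality exactly for Platonic $W$.\par
(ii) Platonic encoders, and no others, minimize the error of linear prediction of $g$. If $k\ge s$, their prediction is $\E[g\mid x_1]$.\par
(iii) If $f$ is Platonic and $s\ge\bar k$, the fitted rotation has expected Frobenius error at most $2\sqrt{V_f/n}/\sigma_r$.\par
(iv) Among $W_1,\dots,W_m$, the maximizer of $\hat R_n$ loses a reward of $\epsilon$ or more with probability at most $2\bar k\sum_iV_{W_i}/(n\epsilon^2)$. (Proof in Appendix~\ref{prf:search}.)
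\end{theorem}

Parts (i) and (ii) are the two halves of Lemma~\ref{lem:key}. For (iii), the objective falls quadratically away from the best rotation, as in \citep[Thm.~4.1(c)]{li2026}, whereas sampling error can raise it only linearly. This comparison is a standard device in statistics, used for principal subspaces by \citet{vulei}. The last claim of the theory is a count of dimensions.

\begin{proposition}{Small Vocabularies Leave No Choice}\label{prop:closed}
Assume (A1), (A5) and $|\X_1|\le k+1$. After centering and whitening on their span, all maps with affinely independent values are Platonic and agree up to rotation. (Proof in Appendix~\ref{prf:closed}.)
\end{proposition}

\section{What the Triangular Basis Replaces}\label{sec:compare}

\paragraph{The original proof.} Table~\ref{tab:compare} lists the steps that change. Three of them reduce to the row bound \eqref{eq:row}, and three to the identity \eqref{eq:slack}. We never form the Gram matrix whose spectrum the original proof studies.

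\begin{table}[ht]
\centering\small
\caption{\textbf{Two displayed formulas replace the matrix analysis.}}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
Step & Proof in \citep[App.~A]{source} & Proof here\\
\midrule
Ceiling & Gram matrix, Bessel, Weyl's monotonicity & add the rows in \eqref{eq:row}\\
Equality, with ties & Ky Fan's principle, an invariant subspace, return to $\spn f$ & equality in \eqref{eq:row}\\
Best linear prediction & the same spectral analysis & add their squares\\
Best rotation & von Neumann's trace inequality & signs in \eqref{eq:slack}\\
Best rotations agree & a contraction argument, split into $k\le d$ and $k>d$ & zeros in \eqref{eq:slack}\\
Fitted rotation & a Sylvester equation, solved in two eigenbases & \eqref{eq:slack}, Cauchy--Schwarz\\
Search & Chebyshev and a union bound & Markov, once\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{The other short routes.} We know of two. The first bounds each singular value of $M_f$ by $\sigma_j$, through interlacing or low-rank approximation, as \citet[Thm.~B.1]{elnashef} do for a related alignment floor. This gives the inequality quickly. However, it concerns singular values only, so the optimal spans still have to be identified. The second, in the style of \citet{fan49} and \citet{overton}, gives $h_i$ a weight, the squared norm of its projection on $\spn f$, and solves a linear program in these weights. For the nuclear norm, it needs a second family of weights for $Q$ and an inequality to separate the two families. Under ties, the optimal weights can be fractional, and one more step must turn them into a subspace. The triangular basis has no such return step, since its first $r$ functions are the required $h_{1:r}$.

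\section{Conclusion}

The Platonic Representation Theorem for a frozen anchor rests on Bessel's inequality, applied to each coordinate of a suitably rotated encoder. This also explains why alignment and linear prediction select the same encoders: each reaches its bound precisely when the same $r$ inequalities are tight.

\appendix
\section{Proofs}\label{app:proofs}

We first recall the solution of the Procrustes problem \citep{schonemann}, with its proof. Let $A=\sum_{j\le t}c_jw_jv_j^\top$ be a singular value decomposition of a $k\times d$ matrix, with all $c_j>0$. For every rotation $Q$,
\begin{equation}\label{eq:slack}
\|A\|_*-\ip QA=\sum_{j\le t}c_j\big(1-w_j^\top Qv_j\big).
\end{equation}
Since $\|Qv_j\|\le1$, each term is nonnegative, and it vanishes if and only if $Qv_j=w_j$. Extending both families to $\bar k$ orthonormal vectors gives a rotation $\sum_{j\le\bar k}w_jv_j^\top$ for which all terms vanish. Thus $\max_Q\ip QA=\|A\|_*$. The maximizers are the rotations with $Qv_j=w_j$ for all $j\le t$, that is, with $A=Q(A^\top A)^{1/2}$. These are the \emph{polar factors} of $A$, and they agree on $\spn(v_1,\dots,v_t)$, the range of $A^\top A$.

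\subsection{Proof of Lemma~\ref{lem:key}}\label{prf:key}

\begin{fullstatement}{Lemma~\ref{lem:key}}
Every encoder $f$ satisfies $\|M_f\|_*\le\sum_{j\le r}\sigma_j$ and $\|M_f\|_F^2\le\sum_{j\le r}\sigma_j^2$. If either is an equality, $f$ is Platonic. Conversely, if $\spn f$ contains $h_{1:r}$, then the nonzero singular values of $M_f$ are $\sigma_1,\dots,\sigma_r$, so both are equalities, and $M_f^\top f=\sum_{j\le r}\sigma_jh_ju_j$.
\end{fullstatement}

\paragraph{Proof.} Multiplying $f$ by an orthogonal matrix changes neither $\spn f$, nor the singular values of $M_f$, nor $M_f^\top f$. By a QR factorization of the $k\times s$ matrix $\E[fh^\top]$, we may therefore assume that $\ip{f_j}{h_i}=0$ whenever $i<j$. By \eqref{eq:b}, the $j$-th row of $M_f$ is $m_j=\E[f_jb]=\sum_{i\ge j}\sigma_i\ip{f_j}{h_i}u_i$. It vanishes for $j>s$. For $j\le r$, Bessel's inequality gives
\begin{equation}\label{eq:row}
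\|m_j\|^2=\sum_{i\ge j}\sigma_i^2\ip{f_j}{h_i}^2\le\sigma_j^2\sum_{i\ge j}\ip{f_j}{h_i}^2\le\sigma_j^2 ,
\end{equation}
with equality throughout only if $f_j\in\Lev_j$. Now $\|M_f\|_F^2=\sum_j\|m_j\|^2$, and $\|M_f\|_*=\max_Q\ip Q{M_f}\le\sum_j\|m_j\|$, as the rows of a rotation have norm at most $1$. Both bounds follow. Equality in either puts $f_j$ in $\Lev_j$ for every $j\le r$, so $f_{1:r}$ is a possible $h_{1:r}$, and $f$ is Platonic.

Conversely, if $\spn f$ contains $h_{1:r}$, rotate $f$ so that $f_{1:r}=h_{1:r}$. Further coordinates exist only when $r=s$, and they are then orthogonal to all of $h$. The rows of $M_f$ are thus the orthogonal vectors $\sigma_1u_1,\dots,\sigma_ru_r$, followed by zeros, which gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{prf:ceiling}

\begin{fullstatement}{Theorem~\ref{thm:ceiling}}
Assume (A5). (i) Every encoder $f$ has
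\[
\max_{Q\in\Orth(k,d)}\E[f^\top Qg]=\|M_f\|_*\le k\rho,
\qquad\text{equivalently}\qquad
\min_{Q\in\Orth(k,d)}\E\|f-Qg\|^2\ge k+\bar k-2k\rho .
\]
Equality holds if and only if $f$ is Platonic. If $\sigma_k>\sigma_{k+1}$, which includes the case $k=s$, the Platonic encoders are the rotations of $h_{1:k}$.\par
(ii) In the world model, $b=a_g$, so $C$ is the covariance of $a_g$. Every rotation $Q$ satisfies
\[
\E\|f-Qg\|^2=N(f)+N(Qg)+\E\|a_f-Qa_g\|^2,
\]
where $N(Qg)=N(g)$ if $k\ge d$. The left side is zero if and only if $f=Qg=Qa_g$ almost surely.
\end{fullstatement}

\paragraph{Proof.} (i) This is Lemma~\ref{lem:key}, together with $\E\|f-Qg\|^2=k+\bar k-2\ip Q{M_f}$. If $\sigma_k>\sigma_{k+1}$, then $r=k$ and every choice of $h_{1:k}$ spans the same $k$-dimensional space. The Platonic encoders are its orthonormal bases.

(ii) The input $x_1$ determines $z$, and is independent of $x_2$ given $z$, so $b=a_g$. Given $z$, the vectors $f$ and $Qg$ are independent. Their mean squared distance is therefore the sum of their total variances and the squared distance between their means. Averaging over $z$ gives the identity, whose right side is zero exactly when its three terms are. If $k\ge d$, then $Q$ preserves norms, so $N(Qg)=N(g)$. \qed

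\subsection{Proof of Theorem~\ref{thm:views}}\label{prf:views}

\begin{fullstatement}{Theorem~\ref{thm:views}}
Assume (A1)--(A5) and $|\X_1|>k$. (i) A completion $e$ exists. For all $e,\lambda,\lambda'$ as in Section~\ref{sec:views}, $W_g$ satisfies (A2) and (A3), and its JEPA spans $(h_{1:r},e)$, so it is Platonic.\par
(ii) If $\sigma_k>\sigma_{k+1}$, every Platonic JEPA is a rotation of $h_{1:k}$, and hence of $C^{-1/2}b$ when $k=s=d$.\par
(iii) In the world model, $W_g$ is an imagination whenever $e$ is a function of the state, which can be arranged if $|\Z|>k$. If $g$ is a JEPA of good views of $\pi$, i.e., a rotation of $\Phi_\pi$, then good views of $\pi$ are Platonic. If moreover $k=d$, the Platonic JEPAs are the rotations of $\Phi_\pi$.
\end{fullstatement}

\paragraph{Proof.} (i) The centered functions have dimension $|\X_1|-1\ge k$, so $e$ exists. The kernel $\omega$ is symmetric and centered in each variable, and $|\omega|\le1$ by Cauchy--Schwarz. Hence $W_g$ is a law satisfying (A2). On centered functions, $T_{W_g}$ is $\lambda$ times the projection on $\spn h_{1:r}$ plus $\lambda'$ times the projection on $\spn e$. It thus has $k$ positive eigenvalues, with eigenfunctions $(h_{1:r},e)$, and all others are zero.

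(ii) Apply Theorem~\ref{thm:ceiling}(i). If $s=d$, then $h_i=u_i^\top C^{-1/2}b$, and the $u_i$ form an orthonormal basis of $\R^d$.

(iii) As $b=a_g$, the functions $h$ depend only on $z$. If $|\Z|>k$, the dimension count of (i) lets us choose $e$ likewise. Then $W_g$ is the imagination with kernel $\kappa(z'\mid z)=p(z')(1+\omega(z,z'))$.

For good views $W$ of $\pi$, the nuisance of $x'$ is fresh, so $T_W\psi=T_\pi a_\psi$. Eigenfunctions of $T_W$ with nonzero eigenvalue are therefore functions of the state, on which $T_W=T_\pi$. By (A3), $f_W$ spans the top-$k$ eigenspace of $T_\pi$, while $g$ spans the top-$d$ one. These spaces are nested, so they share $\bar k$ orthonormal functions. Since $g$ is a function of the state, $b=g$ and $C=I$. Thus $r=\bar k$ and every $\Lev_j$ equals $\spn g$, so $f_W$ is Platonic. The case $k=d$ follows from (ii). \qed

\subsection{Proof of Theorem~\ref{thm:search}}\label{prf:search}

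\begin{fullstatement}{Theorem~\ref{thm:search}}
Assume (A1)--(A5). (i) $R(W)\le k\rho$, with equality if and only if $W$ is Platonic.\par
(ii) Let $f$ be an encoder and $M=M_f$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item The best linear predictor of $g$ from $f$ is $M^\top f$, and $\E\|g-M^\top f\|^2\ge d-\sum_{j\le r}\sigma_j^2$. Equality holds if and only if $f$ is Platonic, and then $M^\top f=\sum_{j\le r}u_ju_j^\top b$ for the corresponding eigenvectors, which is $b$ if $k\ge s$. The error equals $\E\|g-b\|^2=\tr(I-C)$, the least among all functions of $x_1$, if and only if $\spn f$ contains $h_{1:s}$.
\item If $k=d$, then $\min_Q\E\|g-Q^\top f\|^2\ge\tr(I-C)+\tr\big((I-C^{1/2})^2\big)$, with equality if and only if $\spn f$ contains $h_{1:s}$. A rotation reaches the error $\tr(I-C)$ if and only if, in addition, $C=I$. This means that $g$ is almost surely a function of $x_1$, or $N(g)=0$ in the world model.
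\item The rotations $Q^\star$ that maximize $\ip QM$ are the polar factors of $M$. They satisfy $M^\top=(M^\top M)^{1/2}Q^{\star\top}$ and agree on the range of $M^\top M$.
\item The best linear predictor of $f$ from $g$ is $Mg$. It can differ from $\E[f\mid x_2]$, even for Platonic $f$.
\end{enumerate}
(iii) Let $f$ be Platonic and $s\ge\bar k$, e.g., $k=d=s$. Then $Q^\star$ is unique, and every polar factor $\hat Q$ of $\hat M=\hat M_f$ obeys
\[
\|\hat Q-Q^\star\|_F\le2\|\hat M-M\|_F/\sigma_r,\qquad \E\|\hat Q-Q^\star\|_F\le2\sqrt{V_f/n}\,/\sigma_r .
\]
(iv) $\E(\hat R_n(W)-R(W))^2\le\bar kV_W/n$. For $\epsilon>0$, a maximizer $\hat W$ of $\hat R_n$ among $W_1,\dots,W_m$ has $R(\hat W)>\max_iR(W_i)-\epsilon$ with probability at least $1-2\bar k\sum_iV_{W_i}/(n\epsilon^2)$. On that event $\hat W$ is Platonic, provided that some candidate is, and that all non-Platonic ones have reward at most $k\rho-\epsilon$.
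\end{fullstatement}

\paragraph{Proof.} (i) Apply Lemma~\ref{lem:key} to $f_W$.

(ii) For every $d\times k$ matrix $A$, whitening gives
\[
\E\|g-Af\|^2=d-\|M\|_F^2+\|A-M^\top\|_F^2 .
\]
So (a) follows from Lemma~\ref{lem:key}, since $\sigma_jh_j=u_j^\top b$, the residual $g-b$ has covariance $I-C$, and $\sum_{j\le r}\sigma_j^2\le\tr C$ with equality only for $r=s$. If $k=d$, then $r=s$ and $\|g-Q^\top f\|=\|f-Qg\|$. Hence (b) is Theorem~\ref{thm:ceiling}(i), with its bound $2d-2\tr C^{1/2}$ written as $\tr(I-C)+\|I-C^{1/2}\|_F^2$. The last term vanishes exactly when $C=I$, i.e., when $g=b$ almost surely. Part (c) was proved after \eqref{eq:slack}. For (d), exchange $f$ and $g$ in the display. As an example, take $x_2$ uniform on $\{\pm1,\pm2\}$, $g$ proportional to $x_2$, and $f=x_1=\operatorname{sign}x_2$. This $f$ is Platonic, and $\E[f\mid x_2]=f$ is not linear in $g$.

(iii) By Lemma~\ref{lem:key}, $M$ has the $r=\bar k$ nonzero singular values $\sigma_1,\dots,\sigma_r$. Use \eqref{eq:slack} with $A=M$ and put $Q^\star=\sum_{j\le r}w_jv_j^\top$. For every rotation $Q$, the terms are nonnegative, so
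\[
\ip{Q^\star-Q}{M}\ge\sigma_r\big(\bar k-\ip Q{Q^\star}\big)=\tfrac12\sigma_r\|Q-Q^\star\|_F^2 .
\]
In particular, $Q^\star$ is the only maximizer. Since $\ip{Q^\star-\hat Q}{\hat M}\le0$, taking $Q=\hat Q$ yields
\[
\tfrac12\sigma_r\|\hat Q-Q^\star\|_F^2\le\ip{Q^\star-\hat Q}{M-\hat M}\le\|\hat Q-Q^\star\|_F\,\|\hat M-M\|_F .
\]
This is the first bound. The second follows from \eqref{eq:var} and Cauchy--Schwarz.

(iv) With $f=f_W$, we have $|\hat R_n(W)-R(W)|\le\max_Q|\ip Q{\hat M_f-M_f}|\le\sqrt{\bar k}\,\|\hat M_f-M_f\|_F$, so \eqref{eq:var} gives the first claim. Let $\delta_i=\hat R_n(W_i)-R(W_i)$. If the selected $W_j$ trails a best candidate $W_l$ by at least $\epsilon$, then $j\ne l$ and $\delta_j-\delta_l\ge\epsilon$, so $\sum_i\delta_i^2\ge\epsilon^2/2$. By Markov's inequality, this has probability at most $2\bar k\sum_iV_{W_i}/(n\epsilon^2)$. The last claim follows from (i). \qed

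\subsection{Proof of Proposition~\ref{prop:closed}}\label{prf:closed}

\begin{fullstatement}{Proposition~\ref{prop:closed}}
Assume (A1) and (A5), and let $\phi$ be an orthonormal basis of the centered functions of $x_1$. (i) If $|\X_1|=k+1$, every encoder is a rotation of $\phi$ and attains the ceiling $\tr C^{1/2}$, so all view laws have the same reward. (ii) If $|\X_1|\le k$, there is no encoder of width $k$. A map with affinely independent values, centered and whitened on its span, is a rotation of $\phi$ and attains $\tr C^{1/2}$ at width $|\X_1|-1$.
\end{fullstatement}

\paragraph{Proof.} The centered functions form a space of dimension $|\X_1|-1$ that contains $h$. Its orthonormal bases are therefore Platonic, with $r=s$, and they are the rotations of $\phi$. An encoder of width $|\X_1|-1$ is such a basis, and no wider encoder exists. Finally, a map has affinely independent values exactly when its centered coordinates have rank $|\X_1|-1$, i.e., span this space. \qed

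\section{Limitations}

\paragraph{The results are not ours.} The theorems and the law $W_g$ are due to \citet{source}. Our proofs of Theorem~\ref{thm:ceiling}(ii), Theorem~\ref{thm:views} and Proposition~\ref{prop:closed} are condensed forms of theirs. The simplification lies in the steps of Table~\ref{tab:compare}.

\paragraph{The model is unchanged.} We treat exact spectral JEPAs under (A1)--(A5), and $W_g$ still depends on $b$. Nothing here bears on neural training or on the experiments of \citep{source}.

\section{Further Related Work}

\paragraph{Canonical correlations.} The closest antecedent of the ceiling is the partially linear analysis of \citet[Sec.~3.2]{michaeli}, which builds on \citet{lancaster}. It finds the maximizer $h_{1:k}$ by quoting the variational principle for singular values. The best-fit subspace theorem of \citep{bhk} is the Frobenius inequality of Lemma~\ref{lem:key}. We use its choice of basis also for the nuclear norm and for both equality cases.

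\paragraph{Polar factors.} Identity \eqref{eq:slack} and its equality case are standard; see \citep[Lemma~4.2]{li2026}. Quadratic growth of the Procrustes objective also appears in \citep[Prop.~4]{alimisis}. For nonsingular square matrices, \citet{li1995} has a sharper perturbation bound than Theorem~\ref{thm:search}(iii). The extension to unequal widths is a gain over the statement in \citep{source}, and we do not claim it as new in matrix analysis.

\end{document}
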